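# Secret Key Agreement over the Generalized Multiple Access Channel: Exact Capacity for Linear Models and Approximate Capacity for Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users each want to share a key with a base station and to hide it from the other user. The three terminals observe correlated sources. The users transmit over an independent multiple access channel and passively overhear each other. Salimi and Skoglund gave a separation-based inner bound for this model and left open the capacity region and the value of joint source-channel coding. We settle both questions exactly for finite linear sources and linear deterministic channels. For nonsingular vector Gaussian sources and multi-antenna Gaussian channels of dimension at most $d$, we settle them to within $O(d\log 2d)$ bits, provided both uplink SNRs are at least 0 dB. The gap is uniform over all such gains and all correlations. In both classes we also characterize, to the same accuracy, what separate coding can achieve. Joint coding lets one received symbol produce a key symbol for each user. For scalar Gaussian models it can raise the sum key rate by a factor that approaches two.

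## I. Introduction

Key agreement from correlated observations and public discussion was introduced in [1] and [2]. In [3], the discussion is rate limited and a helper is present. In [4] and [5], a wiretap channel replaces the public channel, and the key capacity is found under degradedness conditions. Further single-key schemes appear in [6] and [7]. Two private keys with unlimited public discussion are studied in [8] and [9]. In [10], an inner bound is given for two transmitters that have no sources and keep their messages secret from each other.

Salimi and Skoglund [11] combined these settings. In their scheme, the base station decodes a codeword from each user and then uses its source to recover the two keys. They proved optimality in a special case where the sources form a Markov chain and the channel provides no secrecy. For a Gaussian example they gave an achievable region, and they proposed joint source-channel coding as future work.

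In this paper, we determine the capacity region of the model of [11] exactly in the finite linear case and approximately in the Gaussian case. No Markov or degradedness condition is imposed. The answer depends on a part of the source that is absent from the Markov case: the users hold independent symbols and the base station knows their sum. When this part is large, the base station should decode the sum of the transmitted codewords. Decoding them individually can lose an unbounded number of bits.

The tools come from several earlier works. That a helper creates a key by revealing its share goes back to [3]; see also [8]. Recovering a sum from linear hashes is due to Körner and Marton [12]. Decoding a sum of codewords is the idea of compute-and-forward [13], [14], which we use in a form close to [15]. Placing a private signal at the other receiver's noise level follows [16] and [17]. Finite linear sources [18] and linear deterministic channels [19] are established models. Our contributions are the two-key scheme, the matching outer bounds, and the reduction of a general Gaussian model to a linear one.

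Section II gives the model, and Section III states the Gaussian result and a general outer bound. Section IV treats the finite linear case, and Section V evaluates scalar examples. Section VI concludes, and the proofs are in the appendices. Logarithms are to base 2, and $[x]^+=\max\{x,0\}$. We write $f(M)=\frac12\log\det M$. All constants implied by $O(\cdot)$ are absolute.

## II. Preliminaries

Users 1, 2 and 3 observe $n$ i.i.d. copies of $S_1$, $S_2$ and $S_3$. User 3 is the base station. For $i=1,2$, user $i$ generates a key $K_i$ and an input $X_i^n$ from $S_i^n$ and private randomness. As in [11], the encoders do not use what they overhear.

The channel is memoryless and independent of the sources. User 3 receives $Y$ through $P_{Y|X_1X_2}$ and estimates both keys from $(Y^n,S_3^n)$. We consider channels in which a transmitter can remove its own signal from its output. Thus user 2 is left with an observation $Z_1$ of $X_1$, and user 1 with an observation $Z_2$ of $X_2$. Only the three marginal channels matter, so we take $Y,Z_1,Z_2$ to be independent given the inputs.

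**Definition 1.** A pair $(R_1,R_2)$ is achievable if there are codes whose error probability vanishes and for which, with $\{i,j\}=\{1,2\}$,
$$\tfrac1n I(K_i;S_j^n,X_j^n,Z_i^n)\to0,\qquad \liminf \tfrac1nH(K_i)\ge R_i .$$
The closure of the set of achievable pairs is the secret key capacity region $\mathcal C$.

**Definition 2.** A scheme is *separate* if user $i$ first generates $K_i$ and a message $M_i$, then generates $X_i^n$ from $M_i$ and fresh randomness, and user 3 can decode $(M_1,M_2)$ from $Y^n$ with vanishing error. The corresponding region is $\mathcal C_{\rm sep}$.

Keys and messages take at most exponentially many values. The scheme of [11] and its multi-letter versions are separate.

To describe the sources, let $S_2'$ be drawn from $S_1$ through $P_{S_2|S_1}$, and let $S_1'$ be drawn from $S_2$ through $P_{S_1|S_2}$, each with fresh randomness. Define
$$k_i=I(S_i;S_3|S_j),\qquad e_i=I(S_i;S_3|S_j'),\qquad \ell=\big[\min\{k_1-e_1,\;k_2-e_2\}\big]^+ .\tag{1}$$

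In the *Gaussian model*, $(S_1,S_2,S_3)$ is a zero mean Gaussian vector with nonsingular covariance, and
$$Y=H_1X_1+H_2X_2+N,\qquad Z_i=G_iX_i+N_i .$$
The real matrices $H_i,G_i$ are fixed and known to all. The noises are standard Gaussian, and $\|X_i^n\|^2\le n$. Every source, input and output has dimension at most $d$. Put
$$\Sigma_i=(I+G_i^TG_i)^{-1},\qquad A_i=H_i\Sigma_iH_i^T,\qquad B_i=H_iH_i^T ,$$
so that $A_i\preceq B_i$, and define
$$\begin{aligned}\alpha_i&=f(I+A_i),&\alpha&=f(I+A_1+A_2),\\ \beta_i&=f(I+A_i+B_j),&\omega&=f(I+B_1+B_2).\end{aligned}\tag{2}$$
For $Q\succ0$ and $M,M'\succeq0$, the function $f$ satisfies
$$f(Q+M)+f(Q+M')\ge f(Q)+f(Q+M+M').\tag{3}$$
Together with the monotonicity of $f$, this gives
$$\alpha_i\le\alpha\le\beta_i\le\omega,\qquad \alpha\le\alpha_1+\alpha_2,\qquad \mu:=\beta_1+\beta_2-\alpha-\omega\in[0,\omega].\tag{4}$$

## III. Main Results

Let $\mathcal R$ be the set of nonnegative pairs that satisfy
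$$\begin{aligned}R_1&\le e_1+\min\{\ell+\alpha_1,\ \beta_1\},\\ R_2&\le e_2+\min\{\ell+\alpha_2,\ \beta_2\},\\ R_1+R_2&\le e_1+e_2+\ell+\alpha .\end{aligned}\tag{5}$$
Let $\mathcal R_{\rm sep}$ be the subset that also satisfies
$$R_1+R_2\le e_1+e_2+\alpha+\omega .\tag{6}$$

**Theorem 1.** *Consider a Gaussian model with $\varepsilon:=\min\{1,\|H_1\|^2,\|H_2\|^2\}>0$, where $\|\cdot\|$ is the operator norm. Let $\Delta=\kappa\, d\log(2d/\varepsilon)$, with $\kappa$ a sufficiently large absolute constant.*

1. *If $(R_1,R_2)\in\mathcal R$, then $([R_1-\Delta]^+,[R_2-\Delta]^+)\in\mathcal C$.*
2. *Every pair in $\mathcal C$ satisfies (5) with $d$ added to each right side.*

*Both statements also hold for $\mathcal C_{\rm sep}$, with $\mathcal R_{\rm sep}$ and (5)–(6) in place of $\mathcal R$ and (5).*

Achievability is proved in Appendix I. We outline the idea here. With a small amount of public communication, the sources are converted into pairwise keys of rates about $e_1,e_2$ and *sum triples* of rate about $\ell$. In a sum triple, users 1 and 2 hold independent uniform field symbols $U_1$ and $U_2$, and user 3 holds $U_1+U_2$. The channel is converted into private links, public links and a finite field adder whose inputs may be overheard.

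Take two triples $(U_1,U_2)$ and $(\bar U_1,\bar U_2)$. User 1 sends $\bar U_1$ and user 2 sends $U_2$ in the same use of the adder. From $\bar U_1+U_2$ and its two source symbols, user 3 computes
$$K_1=\bar U_1-U_1,\qquad K_2=U_2-\bar U_2 .$$
Each key is masked by a symbol that was never transmitted, so it is perfectly secret from the other user. One received symbol has produced two key symbols. On such an adder, a separate scheme obtains only one.

The converse follows from a bound that needs no linear structure. Define
$$\begin{aligned}a_i&=\sup I(X_i;Y|X_j,Z_i),& a&=\sup I(X_1,X_2;Y|Z_1,Z_2),\\ b_i&=\sup I(X_1,X_2;Y|Z_i),& c&=\sup I(X_1,X_2;Y),\end{aligned}$$
where the suprema are over joint input laws that meet the power constraints, if any. Let $\gamma_i=I(S_1;S_2|S_j')$.

**Proposition 1.** *In the model of Section II with finite alphabets, and in the Gaussian model, every pair in $\mathcal C$ satisfies, for $\{i,j\}=\{1,2\}$,*
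$$R_i\le k_i+a_i,\qquad R_i\le e_i+b_i,\qquad R_1+R_2\le k_i+e_j+\gamma_j+a .$$
*Every pair in $\mathcal C_{\rm sep}$ also satisfies $R_1+R_2\le e_1+e_2+a+c$.*

The first inequality is the individual rate bound of [11]. The others use the familiar device of replacing an observation by a statistically equivalent copy [20]. The proof is in Appendix II.

By (4), the largest sum rates in $\mathcal R$ and $\mathcal R_{\rm sep}$ are, respectively,
$$e_1+e_2+\alpha+\min\{\ell,\ \omega+\mu\}\qquad\text{and}\qquad e_1+e_2+\alpha+\min\{\ell,\ \omega\}.\tag{7}$$

**Corollary 1.** *Under the assumptions of Theorem 1, the sum key rate lost by separation is within $O(\Delta)$ of $\min\{\mu,[\ell-\omega]^+\}$.*

Joint coding therefore gains more than $O(\Delta)$ only when the rate of sum triples exceeds the sum rate $\omega$ of the channel. Since $\mu\le\omega$, the first expression in (7) is at most twice the second.

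## IV. Special Case

For finite linear models the gap disappears. Let $S_1,S_2,S_3$ be linear functions of a uniform vector over $\mathbb F_q$, and let
$$Y=H_1X_1+H_2X_2,\qquad Z_i=G_iX_i$$
for arbitrary matrices over $\mathbb F_q$. Rates are measured in units of $\log q$.

The subspace that user $i$ can reach at the base station is $\mathcal B_i=\operatorname{im}H_i$. The part it can reach without being overheard is $\mathcal A_i=H_i(\ker G_i)$. In place of (2), set
$$\alpha_i=\dim\mathcal A_i,\quad \alpha=\dim(\mathcal A_1+\mathcal A_2),\quad \beta_i=\dim(\mathcal A_i+\mathcal B_j),\quad \omega=\dim(\mathcal B_1+\mathcal B_2).$$
These numbers satisfy (4).

**Theorem 2.** *For every finite linear model, $\mathcal C=\mathcal R$ and $\mathcal C_{\rm sep}=\mathcal R_{\rm sep}$. Both regions are attained with zero error and perfect secrecy.*

The proof is in Appendix III. It follows from (7) that separation is optimal in this class if and only if $\mu=0$ or $\ell\le\omega$.

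## V. A Gaussian Example

Let all variables be scalar and let $H_1^2,H_2^2\ge1$. Then $\Delta$ is an absolute constant. Write $n_i=\frac12\log(1+H_i^2)$. Up to $O(1)$ terms,
$$\begin{aligned}e_i&=[I(S_i;S_3)-I(S_1;S_2)]^+,&\alpha_i&=[n_i-\tfrac12\log(1+G_i^2)]^+,\\ \alpha&=\max\{\alpha_1,\alpha_2\},&\beta_i&=\max\{\alpha_i,n_j\},\\ \omega&=\max\{n_1,n_2\},&\mu&=[\min\{n_1,n_2\}-\alpha]^+ .\end{aligned}$$

First suppose that $S_1-S_3-S_2$ is a Markov chain, as in the example of [11]. Then $k_i=I(S_i;S_3)-I(S_1;S_2)\le e_i$, so $\ell=0$. Separation is within a constant of the capacity region, whatever the overhearing gains are.

Now let $S_1,S_2,N_0$ be independent standard Gaussians. For $P\ge1$, take
$$S_3=S_1+S_2+P^{-1}N_0,\qquad H_i=G_i=\sqrt P .$$
Each user hears the other as well as the base station does. Here $e_i$ and $\alpha$ are bounded, $\ell=\log P+O(1)$, and both $\omega$ and $\mu$ equal $\frac12\log P+O(1)$. By Theorem 1,
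$$\max_{\mathcal C}(R_1+R_2)=\log P+O(1),\qquad \max_{\mathcal C_{\rm sep}}(R_1+R_2)=\tfrac12\log P+O(1).$$
Both users simultaneously obtain keys at a rate within a constant of the whole channel's sum capacity. The ratio of the two sum key rates tends to two.

## VI. Conclusion

The two-key capacity region was found exactly for finite linear models. For nonsingular Gaussian models with uplink SNRs of at least 0 dB, it was found to within a constant that depends only on the dimension. The best separate schemes were characterized to the same accuracy.

The constant $\kappa$ has not been optimized, and the gap grows logarithmically when an uplink SNR tends to zero. The exact Gaussian region and the general discrete memoryless region are not determined here. Encoders that use their overheard signals, and sources that depend on the channel, are natural next cases.

## Appendix I
### Proof of Achievability in Theorem 1

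We use four standard facts. In the first two, $(T^n,S^n)$ is i.i.d., $T$ is discrete with finite entropy, and $g$ is drawn independently from a universal hash family. Uniformly random linear maps over $\mathbb F_q$ form such a family.

* **(F1)** If the rate of $g$ exceeds $H(T|S)$, then $T^n$ can be recovered from $(g,g(T^n),S^n)$ with vanishing error [12], [21].
* **(F2)** Let $J$ take at most $2^{n\lambda}$ values, with $(T^n,S^n,J)$ independent of $g$. If the rate of $g$ is below $H(T|S)-\lambda$, then $g(T^n)$ is asymptotically uniform and independent of $(g,S^n,J)$ in total variation [21], [22].
* **(F3)** If an i.i.d. codebook has rate above $I(X;Z)$, the channel output for a uniformly chosen codeword approaches the i.i.d. output law in expected total variation [23].
* **(F4)** For a Gaussian input and independent additive noise of covariance at most $Q$, the mutual information is at least its value for Gaussian noise of covariance $Q$ [24].

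#### A. An elementary model

Consider the following resources. Each is a string or a set of slots over $\mathbb F_q$, and the numbers are their rates.

* User $i$ shares a string $E_i$ of rate $e_i$ with user 3.
* User $i$ holds a string $U_i$ of rate $\ell$, and user 3 holds $U_1+U_2$. The pair $(E_i,U_i)$ is uniform and independent of user $j$'s data.
* User $i$ has a private link of rate $s_i$ and a public link of rate $p_i$ to user 3.
* The users share an adder of rate $m$, whose output is the sum of their inputs.

Each user overhears the other's inputs to the public link and the adder.

**Lemma 1.** *Let $y_1,y_2\ge0$ satisfy $y_1+y_2\le\ell$ and $y_i\le s_j+p_j+m$. Then the rates $R_i=e_i+s_i+y_i$ are achievable with zero error and perfect secrecy. If also $y_1+y_2\le s_1+s_2+p_1+p_2+m$, the scheme can be chosen separate.*

*Proof.* Reserve two disjoint sets of triples, of rates $y_1$ and $y_2$. Denote user $i$'s shares of them by $U_i^{(1)}$ and $U_i^{(2)}$. User 2 writes the symbols of $U_2^{(1)}$ in distinct slots of its two links and the adder. User 1 does the same with $U_1^{(2)}$. Remaining private slots carry fresh uniform symbols, and all other slots carry zero.

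In the slots holding $U_2^{(1)}$, user 3 receives $U_2^{(1)}+O_1$. Here $O_1$ is user 1's input in the adder slots and is zero elsewhere. Subtracting $U_1^{(1)}+U_2^{(1)}$ gives $O_1-U_1^{(1)}$. Let $K_1$ consist of this string, of $E_1$, and of the contents of user 1's private slots. Both user 1 and user 3 know $K_1$.

The string $E_1$, the string $U_1^{(1)}$, the private contents and the overheard contents use disjoint parts of user 1's uniform symbols. Also, $O_1$ is a function of the overheard contents. Hence $K_1$ is uniform given user 2's view. The key $K_2$ is formed symmetrically.

Under the last condition, let each user fill its own links first. The users then need at most rate $m$ of the adder in total. They can use disjoint slots, and user 3 reads all inputs. ∎

**Lemma 2.** *Assume (4), and let $(R_1,R_2)\in\mathcal R$. There are $s_i,y_i\ge0$ with*
$$s_i\le\alpha_i,\quad s_1+s_2=\alpha,\quad y_1+y_2\le\ell,\quad y_i\le\beta_i-s_i,\quad R_i\le e_i+s_i+y_i .$$
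*If the pair is in $\mathcal R_{\rm sep}$, then also $y_1+y_2\le\omega$.*

*Proof.* Put $r_i=[R_i-e_i]^+$. Then $r_i\le\min\{\ell+\alpha_i,\beta_i\}$ and $r_1+r_2\le\ell+\alpha$. Let $s_1$ be the point of $[\alpha-\alpha_2,\alpha_1]$ nearest to $r_1$. Set $s_2=\alpha-s_1$ and $y_i=[r_i-s_i]^+$.

The sum $y_1+y_2$ equals one of $0$, $r_1-\alpha_1$, $r_2-\alpha_2$ and $r_1+r_2-\alpha$, so it is at most $\ell$. Since $r_i,s_i\le\beta_i$, we have $y_i\le\beta_i-s_i$. If both $y_i$ are positive, their sum is $r_1+r_2-\alpha$, which is at most $\omega$ under (6). Otherwise their sum is at most $\max_i\beta_i\le\omega$. ∎

Consequently, the elementary model attains $\mathcal R$ and $\mathcal R_{\rm sep}$ if every split $(s_1,s_2)$ of Lemma 2 is available and
$$\alpha+m+p_j\ge\beta_i,\qquad \alpha+m+p_1+p_2\ge\omega .\tag{8}$$

We now build these resources in the Gaussian model. Write $\Lambda=d\log(2d/\varepsilon)$ and $\delta=1/(5d)$. Label the users so that $C:=f(I+\delta B_2)\ge f(I+\delta B_1)$. The field size $q$ is a sufficiently large prime that does not depend on $n$.

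#### B. The sources

Choose an integer $L\ge2$ with $\log L=O(\log(2d/\varepsilon))$ such that
$$\eta:=\frac{2\log L}{L}+\log\frac{L+1}{L-1}<\frac{\varepsilon}{64d}.$$

**Lemma 3.** *Suppose each user publicly sends a control message of rate $\varepsilon/32$, and user 2 sends a further public message of rate $d\log L$. Then the strings $E_i$ and $U_i$ can be generated at rates $[e_i-O(\Lambda)]^+$ and $[\ell-O(\Lambda)]^+$. User 3 recovers $E_1,E_2,U_1+U_2$ with vanishing error. In total variation, $(E_i,U_i)$ is asymptotically uniform and independent of $S_j^n$ and the public messages. The further message is not needed for $E_1,E_2$.*

*Proof.* Floors act coordinatewise. We start with two observations on quantization.

First, if $\theta$ is uniform on $[0,L)$, then for real $x,x'$,
$$\mathbb E\,\big|\lfloor(x+\theta)/L\rfloor-\lfloor(x'+\theta)/L\rfloor\big|=|x-x'|/L .$$
Suppose two random vectors differ by at most 2 in mean absolute value in each coordinate. For some fixed offset vector $\theta$, their quantizations then differ by at most $2/L$ in the same sense. Comparison with the law proportional to $L^{-|t|}$ on $\mathbb Z$ bounds the entropy of this difference by $d\eta$.

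Second, let $T=\lfloor(V+\theta)/L\rfloor$, and let $N_0$ be standard Gaussian and independent of $(V,S)$. Given $T$, each coordinate of $V$ lies in an interval of length $L$. Hence
$$I(V;V+N_0|S)\le H(T|S)+\tfrac d2\log(1+L^2).\tag{9}$$

*Pairwise keys.* After an invertible linear map of $S_3$, regression on $S_i$ gives $S_3=\Gamma_iS_i+N_0$, with $N_0$ standard and independent of $(S_i,S_j')$. Let $D_i=\lfloor(\Gamma_iS_i+\theta_i)/L\rfloor$. For a suitable offset, the two observations give
$$H(D_i|S_3)\le d\eta,\qquad H(D_i|S_j)=H(D_i|S_j')\ge e_i-O(\Lambda).$$
User $i$ sends a hash of $D_i^n$ of rate $\varepsilon/64$. By (F1), user 3 recovers $D_i^n$.

*Sum triples.* After another invertible map, $S_3=C_1S_1+C_2S_2+N_0$, where $N_0$ is now standard and independent of $(S_1,S_2)$. Define
$$T_1=\Big\lfloor\frac{C_1S_1+\theta}{L}\Big\rfloor,\qquad T_2=\Big\lfloor\frac{C_2S_2}{L}\Big\rfloor,\qquad F=\lfloor C_2S_2\rfloor-LT_2 .$$
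User 2's further message is $F^n$, whose symbols take at most $L^d$ values.

We have $T_1+T_2=\lfloor(C_1S_1+LT_2+\theta)/L\rfloor$. The vector $S_3-F$ differs from $C_1S_1+LT_2$ by $N_0$ plus a vector of fractional parts. Thus, for a suitable $\theta$,
$$H(T_1+T_2|S_3,F)\le d\eta .$$
By (9), $H(T_i|S_j)\ge k_i-O(\Lambda)$. Since $H(T_i)<\infty$, reduction modulo a large prime $q$ lowers this conditional entropy by at most one bit. From now on $T_i$ is reduced modulo $q$.

Both users apply the same random linear hash of rate $\varepsilon/64$ to their sequences $T_i^n$ and send the results. User 3 adds them and recovers $T_1^n+T_2^n$ by (F1).

*Extraction.* Let $\Delta_0$ be a large enough constant multiple of $\Lambda$. Let $E_i$ be a hash of $D_i^n$ of rate $[e_i-\Delta_0]^+$. Let $U_i=g(T_i^n)$, where $g$ is a common random linear hash of rate $[\ell-\Delta_0]^+$. User 3 computes $E_1,E_2$ and, by linearity, $U_1+U_2$.

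Apply (F2) first to $E_i$, with $J$ the public messages of user $i$. Apply it next to $U_i$, with $E_i$ added to $J$. If $U_i$ is nonempty, the rates of $E_i$ and $U_i$ sum to at most $k_i-\Delta_0$, so the rate condition holds. The messages of user $j$ are functions of $S_j^n$. ∎

#### C. The channel

For positive definite matrices, let $M:M'=(M^{-1}+M'^{-1})^{-1}$ be the parallel sum [25]. It satisfies $M:M'\preceq M,M'$ and
$$f(M)+f(M')=f(M+M')+f(M:M'),\tag{10}$$
$$v^T(M:M')v=\min_{v_1+v_2=v}\big(v_1^TMv_1+v_2^TM'v_2\big).\tag{11}$$
Define
$$\tilde B_i=I+B_i,\qquad B_\cap=\tilde B_1:\tilde B_2,\qquad Q=I+A_1+A_2,\qquad Q'=Q+B_\cap ,$$
and the nominal rates
$$m=f(Q')-f(Q),\qquad p_i=f(Q'+B_i)-f(Q').$$
They satisfy (8). Indeed, $\alpha+m+p_j=f(Q'+B_j)\ge\beta_i$, and by (3), $\alpha+m+p_1+p_2\ge f(Q'+B_1+B_2)\ge\omega$.

The two public rates can be decoded together because
$$p_1+p_2\le f(Q'+B_1+B_2)-f(Q')+O(d).\tag{12}$$
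To prove this, put $M=\tilde B_1+A_2$ and $M'=\tilde B_2+A_1$. Given $v$, take the split that attains (11) for $\tilde B_1:\tilde B_2$. Since $A_2\preceq\tilde B_2$,
$$v_1^TA_2v_1\le2v^TA_2v+2v_2^T\tilde B_2v_2 ,$$
and the same holds with the indices exchanged. Using this split in (11) for $M:M'$ gives
$$M:M'\preceq3B_\cap+2A_1+2A_2\preceq3Q' .$$
Moreover, $Q'+B_1\preceq3M$, $Q'+B_2\preceq3M'$ and $M+M'\preceq2(Q'+B_1+B_2)$. Now (10) gives (12).

**Lemma 4.** *Let $0\le s_i\le\alpha_i$ and $s_1+s_2=\alpha$. With vanishing error, the Gaussian channel simultaneously provides private links, public links and an adder over $\mathbb F_q$ of rates $[s_i-O(\Lambda)]^+$, $[p_i-O(\Lambda)]^+$ and $[m-O(\Lambda)]^+$, and two control links of rate $\varepsilon/16$. Up to vanishing total variation, $Z_i^n$ can be simulated from user $i$'s public, adder and control inputs. These statements hold on average over the code, uniformly in the inputs.*

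*Proof.* Each user superimposes four independent layers. A layer is omitted if its assigned rate is zero. Let $\Delta_0$ again be a large enough multiple of $\Lambda$.

*Public layer.* Use an i.i.d. Gaussian codebook with covariance $\delta I$ and rate $[p_i-\Delta_0]^+$.

*Private layer.* Use an i.i.d. Gaussian codebook with covariance $\delta\Sigma_i$. It carries a message of rate $[s_i-\Delta_0]^+$ and a fresh random index of rate 1.

*Control layer.* Use a scalar Gaussian codebook of rate $\varepsilon/16$ along the strongest input direction of $H_i$, with received power $\varepsilon/5$.

*Adder layer.* Choose an invertible $\Phi$ with $Q=\Phi\Phi^T$ and $B_\cap=\Phi\operatorname{diag}(\nu_t)\Phi^T$. Let $\mathcal W$ be the integer box with $\lfloor\sqrt{1+\nu_t}\rfloor$ consecutive values in coordinate $t$. Then $\log|\mathcal W|\ge m-d$. For large $q$, reduction modulo $q$ is injective on $\mathcal W$ and on $\mathcal W+\mathcal W$.

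For $W_i$ uniform on $\mathcal W$, put $V_i=\sqrt\delta\,\Phi(W_i-\mathbb EW_i)$. Its covariance is at most $\delta B_\cap\preceq\delta\tilde B_i$. To send $W_i$, user $i$ transmits $H_i^T\tilde B_i^{-1}V_i$, which has covariance at most $\delta I$. This signal arrives as
$$V_i-\tilde B_i^{-1}V_i .$$
The second term, which we call the residual, has covariance at most $\delta I$.

Draw two random linear hashes $h_0,h$ on $\mathcal W^n$, common to both users. Their rates are $\Delta_0/2$ and $[m-\Delta_0]^+$. Also draw independent uniform public dithers $\xi_1,\xi_2$. For adder input $u_i$, user $i$ chooses $W_i^n$ uniformly among the solutions in $\mathcal W^n$ of
$$(h_0,h)(W_i^n)=\xi_i+(0,u_i),$$
or arbitrarily if there is none.

The total hash rate is below $\log|\mathcal W|$. By (F2), the resulting joint law is within $o(1)$ in total variation of the following one: $W_1^n,W_2^n$ are independent, i.i.d. uniform and independent of the hashes, and the displayed equation defines the dithers. We analyze the code under this law, in which all layers are independent and i.i.d. in time.

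Each layer has mean power at most $1/5$. The power constraint therefore fails with vanishing probability, and in that event the user sends zeros.

User 3 decodes in four steps. Each step is analyzed with the earlier steps correct, and a union bound completes the argument.

1. *Public layers.* Everything else is independent noise of covariance at most $3Q'$. By (F4), for each nonempty set $\mathcal I$ of users, the multiple access coding theorem [21] permits total rate up to
$$f\Big(Q'+\sum_{i\in\mathcal I}B_i\Big)-f(Q')-\tfrac d2\log(3/\delta).$$
By (12), the assigned rates meet these constraints. The codewords are decoded and subtracted.

2. *Adder layer.* The remaining output $Y'$ equals $V_1+V_2$ plus a term with second moment at most $2Q$. Apply $\Phi^{-1}/\sqrt\delta$, restore the mean, and round. This estimates $W_1+W_2$ with an integer error of second moment $O(d)$ in each coordinate. Hence $H(W_1+W_2|Y')=O(d\log2d)<\Delta_0/2$. User 3 knows $h_0(W_1^n+W_2^n)$ from the dithers, so by (F1) it recovers the integer sum. Applying $h$ and removing the dithers gives $u_1+u_2$. It then subtracts $V_1^n+V_2^n$.

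3. *Private layers.* The channel noise, residuals and control layers have total covariance at most $2I$. By (F4), the individual and sum rate limits are at least $\alpha_i-\frac d2\log(2/\delta)$ and $\alpha-\frac d2\log(2/\delta)$. The private codewords are decoded and subtracted.

4. *Control layers.* The remaining noise, including the other control signal, has covariance at most $2I$. Each control link thus supports rate $\frac12\log(1+\varepsilon/10)>\varepsilon/16$.

Finally, $G_i\Sigma_iG_i^T\preceq I$. Given the other layers, the mutual information between a private symbol and $Z_i$ is therefore at most $\frac d2\log(1+\delta)<1$. By (F3), the random index makes the overheard private layer plus noise close to a fixed i.i.d. law, whatever the private message is. The other layers are generated from the public, adder and control inputs. ∎

#### D. Combining the parts

If $C\le4d\log L$, then $\beta_i\le\omega\le2C+d\log(1/\delta)=O(\Lambda)$. In this case the keys $E_1,E_2$ alone prove the claim, and they need only the control links.

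Otherwise, user 2 sends $F^n$ alone during a fraction $\tau=2d\log L/C<1/2$ of the channel uses, with input covariance $\delta I$. Lemma 4 is used in the remaining time. Its control links carry at least $\varepsilon/32$ bits per source symbol, as Lemma 3 requires. Every nominal channel rate is at most
$$f(Q'+B_1+B_2)\le\omega+O(d)\le2C+O(\Lambda).$$
Giving up the fraction $\tau$ therefore costs $O(\Lambda)$ in each rate.

Take a pair in $\mathcal R$ or $\mathcal R_{\rm sep}$ and choose $s_i,y_i$ by Lemma 2. By (8), the nominal resources satisfy the conditions of Lemma 1. Each actual resource is smaller by at most some $\Delta_1=O(\Lambda)$. Replacing $y_i$ by $[y_i-5\Delta_1]^+$ restores the conditions, and each key rate falls by at most $7\Delta_1$.

By Lemmas 3 and 4, the error probability vanishes on average over the codebooks, hashes and dithers. So does the total variation distance of each key from a uniform variable independent of the other user's view. Fix a choice for which the sum of these quantities vanishes. Since the key lengths are linear in $n$, Definition 1 follows.

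For a pair in $\mathcal R_{\rm sep}$, user 3 recovers all link and adder inputs from $Y^n$. Taking these inputs and $F^n$ as the messages shows that the scheme is separate. ∎

## Appendix II
### Proof of Proposition 1 and of the Converse in Theorem 1

In the block inequalities below, symbols denote sequences of length $n$, and terms of order $o(n)$ are omitted. The copies $S_1',S_2'$ are generated letter by letter. We use Fano's inequality and the following observation. If $(K,J)$ is independent of the channel outputs given the inputs, then
$$I(K;Y|J,Z_1)\le H(Y|Z_1)-H(Y|X_1,X_2)\le nb_1 .$$
The last step uses the chain rule, memorylessness and a uniform time index. Entropies of $Y$ are differential in the Gaussian model. The same argument applies to $b_2$, $a_i$, $a$ and $c$.

*Individual rates.* By secrecy and reliability,
$$nR_1\le I(K_1;S_3|S_2,X_2,Z_1)+I(K_1;Y|S_3,S_2,X_2,Z_1)\le nk_1+na_1 .$$
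The triples $(K_1,Z_1,S_2')$ and $(K_1,Z_1,S_2)$ have the same law. Hence
$$nR_1\le H(K_1|S_2',Z_1)\le I(K_1,Z_1;S_3|S_2')+H(K_1|S_3,Z_1)\le ne_1+H(K_1|S_3,Z_1).\tag{13}$$
The last entropy is at most $I(K_1;Y|S_3,Z_1)\le nb_1$.

*Sum rate.* Let $J=(S_1',Z_1,Z_2)$. Since $(S_1',Z_2)$ is generated from $(S_2,X_2)$ with fresh randomness,
$$H(K_1|J)\ge H(K_1|S_2,X_2,Z_1)\ge nR_1 .$$
Likewise, $(K_1,Z_1)$ is generated from $S_1$, so
$$\begin{aligned}H(K_2|K_1,J)&\ge H(K_2|S_1,S_1',Z_2)\\ &\ge H(K_2|S_1',Z_2)-I(K_2,Z_2;S_1|S_1')\\ &\ge nR_2-n\gamma_2 .\end{aligned}$$
On the other hand,
$$\begin{aligned}H(K_1,K_2|J)&\le I(K_1,K_2;S_3|J)+I(K_1,K_2;Y|S_3,J)\\ &\le I(S_1,S_2;S_3|S_1')+na\\ &=n(e_2+k_1+a).\end{aligned}$$
This proves the sum rate bound for $(i,j)=(1,2)$. The remaining bounds on $\mathcal C$ follow by symmetry.

*Separate schemes.* Let $M=(M_1,M_2)$. Given $M$, the output $Y$ is independent of the keys and sources. Thus $H(K_i|M,S_3)=o(n)$, and (13) gives $nR_i\le ne_i+H(M|Z_i)$.

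The observations $Z_1,Z_2$ are independent given $M$. Hence $I(M;Z_1,Z_2)\le I(M;Z_1)+I(M;Z_2)$, and
$$\begin{aligned}H(M|Z_1)+H(M|Z_2)&\le H(M)+H(M|Z_1,Z_2)\\ &\le I(M;Y)+I(M;Y|Z_1,Z_2)\\ &\le n(c+a).\end{aligned}$$
The second step holds because $M$ is decodable from $Y$. This proves Proposition 1.

*Gaussian channel terms.* We return to single letters. The power constraint gives $\mathbb E X_iX_i^T\preceq I$. The estimation error
$$X_i-\Sigma_iG_i^TZ_i=\Sigma_iX_i-\Sigma_iG_i^TN_i$$
therefore has second moment at most $\Sigma_i$. The second moment matrix of a sum of two dependent vectors is at most twice the sum of their second moment matrices. The Gaussian maximum entropy bound now gives
$$a_i\le\alpha_i,\qquad a\le\alpha+\tfrac d2,\qquad b_i\le\beta_i+\tfrac d2,\qquad c\le\omega+\tfrac d2 .$$

*Gaussian source terms.* Let $\rho_t$ be the canonical correlations of $S_1$ and $S_2$. From the Markov chain $S_2'-S_1-S_2-S_1'$,
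$$\gamma_i=\tfrac12\sum_t\log\frac{1-\rho_t^4}{1-\rho_t^2}\le\tfrac d2,\qquad I(S_1;S_2'|S_1')=\tfrac12\sum_t\log\frac{1-\rho_t^6}{1-\rho_t^2}\le\tfrac d2\log3 .$$
Since $k_i+e_j=I(S_1,S_2;S_3)-I(S_3;S_i')$, we obtain
$$(k_1-e_1)-(k_2-e_2)=I(S_3;S_2')-I(S_3;S_1')\le I(S_3;S_2'|S_1')\le I(S_1;S_2'|S_1')\le d .$$
The same holds with the users exchanged, so $k_i\le e_i+\ell+d$. Also, $\min\{k_1+e_2,\,k_2+e_1\}\le e_1+e_2+\ell$ by (1). Substituting these estimates in Proposition 1 gives (5) and (6) with at most $d$ added. ∎

## Appendix III
### Proof of Theorem 2

*Sources.* Let $\mathcal V_i$ be the space of linear functionals observed by user $i$. Then
$$k_1=\dim\big(\mathcal V_1\cap(\mathcal V_2+\mathcal V_3)\big)-\dim(\mathcal V_1\cap\mathcal V_2).$$
Given $(S_2',S_3)$, the source $S_1$ is uniform subject to the values of the functionals in
$$\mathcal V_0=(\mathcal V_1\cap\mathcal V_2)+(\mathcal V_1\cap\mathcal V_3).$$
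Therefore
$$e_1=\dim\mathcal V_0-\dim(\mathcal V_1\cap\mathcal V_2)=\dim(\mathcal V_1\cap\mathcal V_3)-\dim(\mathcal V_1\cap\mathcal V_2\cap\mathcal V_3),$$
and similarly for $e_2$. Each copy $S_j'$ reveals about $(S_1,S_2)$ exactly the functionals in $\mathcal V_1\cap\mathcal V_2$. Given these, $S_1$ and $S_2$ are independent, so $\gamma_i=0$.

Let $E_i$ be a basis of a complement of $\mathcal V_1\cap\mathcal V_2\cap\mathcal V_3$ in $\mathcal V_i\cap\mathcal V_3$. Let $U_1=(u_t)$ be a basis of a complement of $\mathcal V_0$ in $\mathcal V_1\cap(\mathcal V_2+\mathcal V_3)$. It has $k_1-e_1$ elements. Choose $u_t'\in\mathcal V_2$ with $u_t+u_t'\in\mathcal V_3$, and set $U_2=(u_t')$. By construction, $(E_1,U_1)$ is linearly independent modulo $\mathcal V_2$.

The family $(E_2,U_2)$ is also linearly independent modulo $\mathcal V_1$. To see this, suppose $z=x+\sum_t\lambda_tu_t'\in\mathcal V_1$ with $x\in\operatorname{span}E_2$. Then $z\in\mathcal V_1\cap\mathcal V_2$ and $z+\sum_t\lambda_tu_t\in\mathcal V_1\cap\mathcal V_3$. Hence $\sum_t\lambda_tu_t\in\mathcal V_0$, which forces $\lambda=0$ and then $x=0$.

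Since $(E_2,U_2)$ lies in $\mathcal V_2\cap(\mathcal V_1+\mathcal V_3)$, it follows that $k_1-e_1\le k_2-e_2$. By symmetry, both equal $\ell$. The source resources of Lemma 1 are thus available exactly, without communication.

*Channel.* Put $\mathcal Q=\mathcal A_1+\mathcal A_2$. Since $\mathcal A_i\subseteq\mathcal B_i$, the modular law gives
$$(\mathcal Q+\mathcal B_1)\cap(\mathcal Q+\mathcal B_2)=\mathcal Q+(\mathcal B_1\cap\mathcal B_2).\tag{14}$$
Choose $\mathcal M\subseteq\mathcal B_1\cap\mathcal B_2$ such that this space is $\mathcal Q\oplus\mathcal M$. Choose $\mathcal P_i\subseteq\mathcal B_i$ such that $\mathcal Q+\mathcal B_i=\mathcal Q\oplus\mathcal M\oplus\mathcal P_i$. By (14), the sum of $\mathcal Q,\mathcal M,\mathcal P_1,\mathcal P_2$ is direct.

Use $\mathcal M$ as the adder and $\mathcal P_i$ as the public links. Their dimensions satisfy (8) with equality. Use $\mathcal Q$ for the private links, with inputs taken from $\ker G_i$. Sharing the dimensions of $\mathcal A_1\cap\mathcal A_2$ over time gives every split $(s_1,s_2)$ of Lemma 2. Lemmas 1 and 2 now give achievability of $\mathcal R$, and of $\mathcal R_{\rm sep}$ by separate schemes.

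*Converse.* Given $Z_i$, the vector $H_iX_i$ lies in a known coset of $\mathcal A_i$. Counting the possible outputs gives $a_i\le\alpha_i$, $a\le\alpha$, $b_i\le\beta_i$ and $c\le\omega$. With $k_i=e_i+\ell$ and $\gamma_i=0$, Proposition 1 yields (5) and (6). ∎
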